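# Differentially Private Hyperparameter Tuning for Convex Losses at the Cost of Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

General-purpose methods for differentially private (DP) hyperparameter tuning multiply the privacy parameter by a constant factor and train many models on the full dataset. Koskela and Kulkarni (2023) proposed to tune on a random subset and extrapolate, without a guarantee for the extrapolated values. We give a subset method with such a guarantee for every convex Lipschitz loss. Given $K$ configurations of DP-SGD, possibly with momentum or correlated noise, it reads $O(\log(K/\alpha)/\alpha^2)$ of the $n$ records and spends a privacy budget of $O(\log(K/\alpha)/(\alpha n))$. One full-data run, with sensitivity raised by an arbitrarily small fixed fraction, then matches the risk of the best configuration up to $\alpha$ and a term proportional to the step size. Neither cost depends on the dimension, the length of training or the noise. Up to the $\log(1/\alpha)$, both are already necessary for choosing among $K$ given models. As a consequence, tuning costs only a factor $1+o(1)$ in privacy once the dimension is more than polylogarithmic.

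## 1 Introduction

We ask how much privacy and how much data it takes to tune DP stochastic gradient descent (DP-SGD; Bassily et al., 2014; Abadi et al., 2016). A natural yardstick is *validation*. If $K$ models are given in advance, a nearly best one can be selected with few records and a small privacy budget. Tuning looks much harder. The models have yet to be trained, each depends on the whole dataset, and their quality can be far more sensitive to one record than an average of losses is.

Koskela and Kulkarni (2023) train private candidates on a random subset and rescale the winning learning rate in proportion to the dataset size. They prove privacy bounds for this procedure, support the rescaling by heuristics and experiments, and ask for scaling rules for momentum and DP-FTRL. Whether any subset method can compete with the best *full-data* run was left unresolved. A basic obstacle is that, in the worst case, a private model in dimension $d$ learns nothing from $o(\sqrt d/\varepsilon)$ records (Bassily et al., 2014).

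We show that for convex losses tuning needs essentially no more data or privacy than validation. We do not train private models on the subset. We use it to simulate the full-data runs, at the full-data noise level, and privatize only the final choice. The analysis rests on a monotonicity property: if the injected noise is held fixed and a little more of the target loss is added to the training objective, then the target loss accumulated along the trajectory cannot increase. An approximate form of this property links the simulation to the real run. An exact form gives a score with the sensitivity of an ordinary average.

### 1.1 Related Work on Hyperparameter Tuning

Liu and Talwar (2019) and Papernot and Steinke (2022) select among arbitrary private candidates by randomizing the number of runs. For pure DP this costs at least a factor of two, which Liu and Talwar show to be unavoidable in their model. Talwar (2024) gives lower bounds on the number of runs.

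Chaudhuri and Vinterbo (2013) select the hyperparameters separately when training is stable. For smooth convex losses and total learning rate $\tau$, the stability bound of Hardt et al. (2016) then gives privacy cost $O(\tau\log K/(\alpha n))$, using $K$ full-data runs. At constant privacy and the usual values $\alpha\approx1/\tau\approx\sqrt d/n$, this cost is small only if $d\gg n$. For nonsmooth losses the worst-case stability does not even tend to zero with $n$ (Bassily et al., 2020). We remove the factor $\tau$, the smoothness assumption and the full-data runs.

The idea of simulating a large-batch run by small batches with the same injected noise is due to Sander et al. (2023), whose search is empirical and not private. Wang et al. (2026) study transfer across network widths. Compagnoni et al. (2026) derive learning-rate scalings by optimizing convergence bounds, and Asi et al. (2021) adapt to growth conditions at the level of rates. Our benchmark is the actual risk of the best candidate on the given instance, with leading constant one.

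Several of our tools are classical. We use incremental proximal steps (Bertsekas, 2011), variational inequalities for gradient flows (Ambrosio et al., 2008), and virtual iterates (Stich and Karimireddy, 2020). Adding a small multiple of the target loss to the objective also appears, for another purpose, in direct loss minimization (McAllester et al., 2010).

### 1.2 Our Contributions

- We give a subset tuning method with an oracle inequality against the best full-data run (Thm. 4). It covers learning-rate schedules, momentum, correlated noise and convex training surrogates. Last and averaged iterates are treated in Thm. 9.
- We prove a comparison principle between full-data runs and small simulations (Thm. 5). It gives a guarantee for the scaling rule of Koskela and Kulkarni, also with momentum and correlated noise (Cor. 6).
- We construct a score whose sensitivity does not grow with the length of training (Thm. 7). This makes the privacy overhead of tuning vanish (Cor. 8).
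- We show that the subset size and privacy cost are optimal up to replacing $\log K$ by $\log(K/\alpha)$, and that convexity cannot be dropped (Section 5).

## 2 Background: DP, DP-SGD and the Tuning Problem

Two datasets are neighbors if they differ by the addition or removal of one record.

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in E)\le e^\varepsilon\Pr(\mathcal M(X')\in E)+\delta$ for all neighbors $X,X'$ and events $E$. We write $\varepsilon$-DP when $\delta=0$. It is $\rho$-zCDP if the Rényi divergence of each order $r>1$ between $\mathcal M(X)$ and $\mathcal M(X')$ is at most $r\rho$.

The parameter $\rho$ adds under adaptive composition, and $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP. Gaussian noise of variance $\sigma^2$ on a query of $L_2$-sensitivity $\Delta$ gives $\Delta^2/(2\sigma^2)$-zCDP (Bun and Steinke, 2016).

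**Lemma 2** (McSherry and Talwar, 2007). *Let $Q(o)$, $o\in\mathcal O$, be finitely many scores of sensitivity $\Delta$. Drawing $o$ with probability proportional to $e^{MQ(o)}$ is $2M\Delta$-DP, and $Q(o)<\max Q-r$ has probability at most $|\mathcal O|e^{-Mr}$.*

**Losses.** Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter at most 1, and let $\Pi$ be the projection onto it. A loss $f(\theta,x)$ is *admissible* if it is convex and 1-Lipschitz on $\Theta$ for every possible record $x$. We use subgradients $\nabla f$ of norm at most 1. After subtracting a constant depending on $x$, we assume $0\le f\le1$. For Lipschitz constant $L$ and diameter $D$, risks are in units of $LD$ and learning rates in units of $D/L$.

Fix an admissible target loss $\ell$ and let $F(\theta)=\mathbb E_{x\sim P}\,\ell(\theta,x)$. We treat two settings together.

- In the *empirical setting*, $P$ is uniform on a dataset $X$ of size $n$. The value $n$ is a public parameter, and privacy holds whatever the actual size is.
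- In the *population setting*, $X$ is an i.i.d. sample from $P$ of Poisson size, and training uses each record once.

**Definition 3.** A *candidate* has a starting point $\theta_1\in\Theta$, learning rates $\eta_1,\dots,\eta_T\in(0,1]$ with sum $\tau$, admissible training losses $h_t$, and a data-independent random sequence $Z=(Z_t)$. It iterates
$$
\theta_{t+1}=\Pi\big(\theta_t-\eta_tg_t+e_{t+1}-e_t+Z_t\big),\qquad g_t=\frac1{n_t}\sum_{x\in B_t}\nabla h_t(\theta_t,x),
$$
and outputs $\theta_t$ with a prescribed probability $p_t$, $t\le T$. Here $e_1=0$ and $e_{t+1}$ is a function of $g_1,\dots,g_t$. The batches are independent of each other and of $Z$. They satisfy $\mathbb E\sum_{x\in B_t}\varphi(x)=n_t\mathbb E_P\varphi$ for bounded $\varphi$, and $\mathbb E|B_t|^2\le2n_t^2$.

Full batches, Poisson batches with $n_t\ge1$, and fresh i.i.d. batches all qualify. DP-SGD has $e_t=0$ and independent Gaussian $Z_t$. The matrix-mechanism form of DP-FTRL (Kairouz et al., 2021; Denisov et al., 2022) has correlated $Z_t$. For momentum $\bar g_t=\beta\bar g_{t-1}+(1-\beta)g_t$ with constant rate $\eta$, take $e_{t+1}=\eta\beta\bar g_t/(1-\beta)$ and let $Z$ be the filtered noise. Allowing $h_t\ne\ell$ accommodates weight decay, and also clipping in generalized linear models (Song et al., 2021).

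We are given $K$ candidates, which may differ in all these ingredients. Let $\kappa\ge1$ be such that all of them satisfy
$$
\lambda_t:=\frac{\tau p_t}{\kappa\eta_t}\le1 .
$$
For example, $\kappa=1$ if $p_t\propto\eta_t$, and $\kappa=2$ if the output comes from the second half of a constant-rate run. Put $\ell_t=\lambda_t\ell$ and $F_t=\lambda_tF$.

For $b\in[0,1]$, the *run with nudge $b$* replaces $h_t$ by $h_t+b\ell_t$ and leaves $Z$ unchanged. Its per-record gradients have norm at most $1+b$, so it has the privacy guarantee of the candidate with the noise multiplier divided by $1+b$. Its risk is
$$
R(b)=\sum_tp_t\,\mathbb EF(\theta_t).
$$
Thus $R_k(0)$ is the risk of candidate $k$ itself. Finally, let $\nu$ be an upper bound, over all candidates and nudges, on
$$
\frac1\tau\sum_t\big(\eta_t^2+\mathbb E\|e_{t+1}\|^2\big).
$$
This is the usual discretization term of the subgradient method, and the noise does not enter it. One can take $\nu=\max_t\eta_t$ without momentum. Since $\mathbb E\|g_t\|^2\le8$, one can take $\nu=8\eta/(1-\beta)^2$ with momentum.

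## 3 DP Hyperparameter Tuning by Simulation on a Random Subset

### 3.1 Our Method: Simulate, Select and Nudge

Fix an accuracy $\alpha\in(0,1]$, a slack $\gamma\in(0,1]$ and an integer $m$. Set
$$
a=\frac{\alpha}{22\kappa},\qquad\Lambda=\log\frac{8K}{a},\qquad\tau_0=\frac1{\gamma a},\qquad J=\lceil\Lambda/a^2\rceil,\qquad G=\lceil\gamma am\rceil .
$$

**The simulator.** Divide the steps of a candidate into consecutive *blocks*, closing a block as soon as its learning rates sum to at least $\tau_0$. The sum $\tau_I$ over any block $I$ is at most $2\tau_0$, and there are at most $\tau/\tau_0$ blocks after the first. A *seed* consists of a draw of $Z$ and an independent block $I$, chosen with probability $\tau_I/\tau$.

The simulator takes a seed, a nudge $b$, and a collection $Y$ of records with time stamps in $[0,1)$. It divides $[0,1)$ into consecutive intervals of lengths $\eta_t/\tau_I$, $t\in I$, sets $w=\tau_I/m$, and starts from $\vartheta=\theta_1$. For each $t\in I$ in turn, it goes through the records $x$ stamped in interval $t$, in stamp order. For each one it updates
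$$
\vartheta\leftarrow\arg\min_{\theta\in\Theta}\Big\{w\,(h_t+b\ell_t)(\theta,x)+\tfrac12\|\theta-\vartheta\|^2\Big\}
$$
and then adds $\ell_t(\vartheta,x)$ to a running total. At the end of interval $t$ it sets $\vartheta\leftarrow\Pi(\vartheta+Z_t)$. It returns the total divided by $m$.

**The tuning method** has four steps.

1. Form $Y$. In the empirical setting, include $\mathrm{Poisson}(m/n)$ copies of each record. In the population setting, move each record independently from the training data to $Y$, with the probability that makes $\mathbb E|Y|=m$. Attach independent uniform stamps. In both cases $Y$ consists of $\mathrm{Poisson}(m)$ i.i.d. stamped records from $P$.
2. Draw $J$ seeds for each candidate $k$, and let $S_k(Y,b)$ be the simulator's average output over them. With $b_j=\frac\gamma3(1+j/G)$, and $[\,\cdot\,]_0^1$ denoting truncation to $[0,1]$, define
$$
c_k(y)=\frac1{G+1}\sum_{j=0}^G\left[\frac{S_k(Y,b_j)-y}{a}\right]_0^1 .
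$$
3. Among $k\le K$ and levels $y\in\{0,a,\dots,\lceil2/a\rceil a\}$, draw $(\hat k,\hat y)$ with probability proportional to $e^{16\Lambda Q(k,y)}$, where
$$
Q(k,y)=\min\Big\{1-c_k(y),\ \min_{k'}c_{k'}(y-a)\Big\}.
$$
4. Run candidate $\hat k$ once on the training data, with nudge $\gamma$ and fresh randomness.

The score $Q(k,y)$ is large when candidate $k$ reaches level $y$ and no candidate gets much lower. The two forms of Step 1 correspond to variants 2 and 1 of Koskela and Kulkarni, respectively. Our main result is proved in Appendix D.

**Theorem 4.** *There is an absolute constant $C_0$ such that, if $m\ge C_0\Lambda/(\gamma a)^2$, then*
$$
\mathbb E\,R_{\hat k}(\gamma)\le\min_kR_k(0)+\alpha+\frac{174\,\kappa\nu}{\gamma}.
$$
*In the empirical setting, the choice of $\hat k$ is $\varepsilon_{\rm tune}$-DP with*
$$
\varepsilon_{\rm tune}=O\Big(\frac{\kappa\Lambda}{\gamma\alpha n}\Big).
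$$
*In the population setting, if Step 4 is $(\varepsilon,\delta)$-DP for every candidate and also $m\ge C_0\Lambda/(\gamma a\varepsilon)$, then the whole method is $(\varepsilon,\delta)$-DP.*

### 3.2 Extrapolating from the Subset to the Full Dataset

For one candidate, let $U(b)=R(b)/\kappa$, and let $V(b)$ be the simulator's expected output over $Y$ and the seed. The simulated and real trajectories need not be close, since the simulator restarts from $\theta_1$ in every block. Their losses can nevertheless be compared (the proof is in Appendix B).

**Theorem 5.** *For any $\tau_0\ge1$, any $m$, and all $b,b'\in[0,1]$,*
$$
(b-b')\big(U(b)-V(b')\big)\le\frac1{\tau_0}+\frac{36\tau_0}{m}+29\nu .
$$

So whichever process has the larger nudge has the smaller loss, up to an error that involves neither $d$ nor the noise. Simulations with nudges in $[\gamma/3,2\gamma/3]$ therefore lie approximately between $U(\gamma)$ and $U(0)$.

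**Corollary 6.** *For every candidate and $b\in(0,1]$, $R(b)\le R(0)+116\kappa\nu/b$.*

*Proof.* Apply Thm. 5 to the pairs $(b,b/2)$ and $(0,b/2)$, take $\tau_0=\sqrt m$, and let $m\to\infty$. ∎

*Remark.* If $h_t=\ell$ and $\kappa=1$, the nudge multiplies the learning rate by $1+b$ and keeps the injected noise fixed. This is the rule of Koskela and Kulkarni for a dataset $1+b$ times larger. The two runs in Cor. 6 may have different batch sizes, because the simulator does not depend on them. For a fixed $P$, their rule thus cannot increase the risk by more than the discretization term, with or without momentum and correlated noise.

### 3.3 Privacy Analysis

The usual stability argument says that one record moves the simulated trajectory by $O(w)$, and hence moves $S_k$ by $O(\tau_0/m)$. The next theorem shows that, after truncation and averaging over nudges, $S_k$ behaves as if its sensitivity were $O(1/(\gamma m))$. The proof is in Appendix C.

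**Theorem 7.** *Suppose $\gamma am\ge1$. For all seeds and all $Y$, the function $b\mapsto S_k(Y,b)$ is non-increasing. Adding one stamped record to $Y$ changes each $c_k(y)$ by at most*
$$
\Delta=\frac{57}{\gamma am}.
$$

The same bound yields the concentration needed in the utility proof.

### 3.4 Privacy and Computational Savings

In the empirical setting, let $\alpha_0=\sqrt{d/\rho}\,/n$, the standard excess-risk scale of $\rho$-zCDP convex optimization. Assume $\alpha_0\le1$.

**Corollary 8.** *Suppose $\kappa=O(1)$, and each candidate uses full batches and Gaussian noise, independent or correlated, calibrated to $\rho$-zCDP for gradients of norm 1. Let $\zeta\in(0,1]$ and $\nu\le\zeta^2\alpha_0$. With $\gamma=\zeta$ and $\alpha=\zeta\alpha_0$, the tuned model has expected risk at most $\min_kR_k(0)+O(\zeta\alpha_0)$. Tuning and training together are $\rho_{\rm tot}$-zCDP with*
$$
\rho_{\rm tot}=\rho\Big((1+\zeta)^2+O\Big(\frac{\Lambda^2}{\zeta^4d}\Big)\Big).
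$$

*Proof.* Step 4 is $(1+\zeta)^2\rho$-zCDP. Add $\varepsilon_{\rm tune}^2/2$ from Thm. 4. ∎

If $d/\log^2(2K/\alpha_0)\to\infty$, we can let $\zeta\to0$ slowly. The total budget is then $(1+o(1))\rho$ and the loss against the best candidate is $o(\alpha_0)$. With full batches, small $\nu$ costs extra iterations but no extra privacy. Note that Thm. 4 also permits $m>n$.

The tuner makes $KJ(G+1)$ simulations. At the smallest allowed $m$, this amounts to $O(K\Lambda^3\kappa^5\gamma^{-3}\alpha^{-5})$ single-record proximal steps in expectation. Each simulation also makes at most $T$ noise updates, which do not access the data. For fixed $K,\kappa,\gamma,\alpha$ and $T$, these counts stay bounded as $n,d\to\infty$, whereas one epoch of training evaluates $n$ gradients.

## 4 Dealing with Last and Averaged Iterates

Suppose now that candidate $k$ outputs a fixed convex combination $\bar\theta_k$ of $\theta_1,\dots,\theta_{T+1}$, such as the last iterate or a moving average. We work in the empirical setting, with $\nu\le1$ and all total learning rates at most $\bar\tau$. Given $\rho'>0$, put
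$$
\tau'=\min\{\alpha\rho'n^2/d,\ 1/\alpha\},\qquad\kappa=1+\bar\tau/\tau' .
$$

We append a *tail* to each candidate. The run jumps to $\bar\theta_k$ and takes $T'=\lceil\tau'/\nu\rceil$ projected full-batch steps on $\ell$, without momentum. These steps have rate $\tau'/T'$ and Gaussian gradient noise of variance $\sigma^2=2T'/(\rho'n^2)$. The output is the starting point of a uniformly random tail step. The simulator makes the same jump with its own states. We apply our method with $\gamma=1$. Since $p_t=0$ before the jump, only the tail is nudged.

**Theorem 9.** *The resulting model has expected risk at most $\min_k\mathbb EF(\bar\theta_k)+O(\alpha+\kappa\nu)$. The tuner reads $O(\kappa^2\Lambda/\alpha^2)$ records in expectation. The method is the composition of an $O(\kappa\Lambda/(\alpha n))$-DP selection, one unmodified run of the selected candidate, and a $\rho'$-zCDP tail.*

The proof is in Appendix E. For $\rho$-zCDP candidates in the usual range $\bar\tau=O(1/\alpha_0)$, take $\alpha=\zeta\alpha_0$ and $\rho'=\zeta\rho$. Then $\kappa=O(\zeta^{-2})$ and the total budget is $\rho\big(1+\zeta+O(\Lambda^2\zeta^{-6}/d)\big)$. If $\nu\le\zeta^3\alpha_0$, the loss against the best candidate is again $O(\zeta\alpha_0)$.

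## 5 Lower Bounds

Validation is the special case in which each candidate outputs its starting point. The standard lower bounds for selection therefore apply, and show that Thm. 4 is nearly optimal for fixed $\gamma$ and $\kappa$. Say that a tuner has *regret* at most $\alpha$ if $\mathbb ER_{\hat k}(\gamma)\le\min_kR_k(0)+\alpha$ on every instance. Both propositions are proved in Appendix F.

**Proposition 10.** *Let $K\ge5$, $\alpha\le1/12$ and $\nu>0$. There are an admissible loss and $K$ candidates with $\kappa=1$ for which regret at most $\alpha$ requires $m\ge\log(K/4)/(72\alpha^2)$ records in the population setting. In the empirical setting with $\alpha n\ge1$, it requires $\varepsilon_{\rm tune}\ge\log(K/2)/(4\alpha n)$.*

**Proposition 11.** *For all $\rho>0$ and $\nu\in(0,1]$, there are a nonconvex 1-Lipschitz loss in dimension one and two $\rho$-zCDP candidates with $\kappa=1$ such that, for all large $n$, regret at most $0.01$ requires $\varepsilon_{\rm tune}\ge c(\rho,\nu)>0$.*

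## 6 Discussion

For convex losses, a subset too small to train a useful private model still suffices to choose among full-data runs, and the choice costs about as much privacy as validating fixed models.

The results have clear limits. They do not cover deep networks, and Prop. 11 shows that Thm. 4 is false without convexity. They do not cover DP-Adam or several epochs in a fixed order. For multi-epoch training they concern the empirical risk, so a population statement needs a separate generalization bound. The guarantee is informative only when $\nu$ is small. Our constants are large, and we have not evaluated the method experimentally. It remains open whether the dependence on $\gamma$ and $\kappa$ is optimal, and whether the same privacy cost can be reached with about $K/\alpha^2$ gradient evaluations.

# Appendix

## A Auxiliary Lemma

For a convex Lipschitz function $f$ on $\Theta$, write $\operatorname{prox}_f(y)=\arg\min_{\theta\in\Theta}\{f(\theta)+\frac12\|\theta-y\|^2\}$. In particular $\operatorname{prox}_0=\Pi$.

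**Lemma A.1.** *Let $\theta=\operatorname{prox}_f(y)$ and $\theta'=\operatorname{prox}_{f'}(y')$.*

*(i) $\langle y-\theta,z-\theta\rangle\le f(z)-f(\theta)$ for all $z\in\Theta$. If $y\in\Theta$ and $f$ is $L$-Lipschitz, then $\|y-\theta\|\le L$.*

*(ii) $\frac12\|\theta'-\theta\|^2+(f'-f)(\theta')-(f'-f)(\theta)\le\frac12\|y'-y\|^2$.*

*(iii) $\|\Pi y-\Pi y'-e\|^2\le\|y-y'-e\|^2+\|e\|^2$ for every vector $e$.*

*Proof.* The first claim of (i) is the optimality condition, and the second follows with $z=y$. Adding (i) for $(f,z=\theta')$ and for $(f',z=\theta)$ gives
$$
\|\theta'-\theta\|^2+(f'-f)(\theta')-(f'-f)(\theta)\le\langle y'-y,\theta'-\theta\rangle .
$$
Young's inequality gives (ii). For $f=f'=0$, the display says $\langle r,\Pi y-\Pi y'\rangle\ge0$, where $r=(y-y')-(\Pi y-\Pi y')$. Hence
$$
\|y-y'-e\|^2\ge\|\Pi y-\Pi y'-e\|^2-2\langle r,e\rangle+\|r\|^2\ge\|\Pi y-\Pi y'-e\|^2-\|e\|^2 .\qquad∎
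$$

## B Proof of Thm. 5

Fix a block $I$. Couple the real run with nudge $b$ and the simulation with nudge $b'$ by using the same $Z$, with $Y$ independent of the batches. Write $H_t=\mathbb E_Ph_t$.

Let $\vartheta_t$ be the simulated state at the start of interval $t$. That interval contains $N\sim\mathrm{Poisson}(\eta_t/w)$ i.i.d. records $x_i$, independent of $Z$ and of the past. Let $y_0=\vartheta_t,y_1,\dots,y_N$ be the successive states and put $v_t=y_0-y_N$. The function $f_i=(h_t+b'\ell_t)(\cdot,x_i)$ is 2-Lipschitz, so Lemma A.1(i) gives $\|y_i-y_{i-1}\|\le2w$.

**One step.** Put $D_t=\theta_t-\vartheta_t-e_t$ and $\xi_t=v_t-\eta_tg_t$. The noise cancels in the difference of the two updates before projection. By Lemma A.1(iii),
$$
\begin{aligned}
\|D_{t+1}\|^2&\le\|D_t+\xi_t\|^2+\|e_{t+1}\|^2\\
&\le\|D_t\|^2+2\langle\xi_t,\theta_t-\vartheta_t\rangle+2\|\xi_t\|^2+\|e_t\|^2+\|e_{t+1}\|^2 .
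\end{aligned}
$$
Let $\mathbb E_t$ denote expectation given $Z$ and all data used before step $t$. Since $\mathbb E_tg_t$ is a subgradient of $H_t+bF_t$ at $\theta_t$,
$$
\mathbb E_t\langle-\eta_tg_t,\theta_t-\vartheta_t\rangle\le\eta_t\big[(H_t+bF_t)(\vartheta_t)-(H_t+bF_t)(\theta_t)\big].
$$
By Lemma A.1(i) and $\|y_i-y_0\|\le2wi$,
$$
\langle y_{i-1}-y_i,\theta_t-y_0\rangle\le w\big(f_i(\theta_t)-f_i(y_i)\big)+4w^2i\le w\big(f_i(\theta_t)-f_i(y_0)\big)+8w^2i .
$$
Summing over $i$ and using $w^2\,\mathbb E[N(N+1)]=\eta_t^2+2w\eta_t$ gives
$$
\mathbb E_t\langle v_t,\theta_t-\vartheta_t\rangle\le\eta_t\big[(H_t+b'F_t)(\theta_t)-(H_t+b'F_t)(\vartheta_t)\big]+4\eta_t^2+8w\eta_t .
$$
Also $\mathbb E\|\xi_t\|^2\le2(4w^2\mathbb EN^2+8\eta_t^2)=24\eta_t^2+8w\eta_t$. When these bounds are combined, the terms in $H_t$ cancel:
$$
\begin{aligned}
2(b-b')\eta_t\,\mathbb E\big[F_t(\theta_t)-F_t(\vartheta_t)\big]\le{}&\mathbb E\|D_t\|^2-\mathbb E\|D_{t+1}\|^2\\
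&+56\eta_t^2+32w\eta_t+\mathbb E\|e_t\|^2+\mathbb E\|e_{t+1}\|^2 .
\end{aligned}\tag{B.1}
$$

**Summation.** At the start of the first block $D_t=0$. At the start of each of the at most $\tau/\tau_0$ other blocks, $\|D_t\|^2\le2+2\|e_t\|^2$. Let $\widetilde U=\tau^{-1}\sum_t\eta_t\mathbb EF_t(\vartheta_t)$, where $\vartheta_t$ belongs to the simulation of the block containing $t$. Note that $U(b)=\tau^{-1}\sum_t\eta_t\mathbb EF_t(\theta_t)$. Sum (B.1) over all blocks, divide by $2\tau$, and use $w\le2\tau_0/m$. This gives
$$
(b-b')\big(U(b)-\widetilde U\big)\le1/\tau_0+32\tau_0/m+28\nu .
$$

Block $I$ is drawn with probability $\tau_I/\tau$ and has $w=\tau_I/m$. Hence
$$
V(b')=\frac1\tau\sum_tw\,\mathbb E\sum_{i\le N}\ell_t(y_i,x_i).
$$
Replacing $y_i$ by $y_0$ turns this into $\widetilde U$, and changes the $t$-th summand by at most $w^2\,\mathbb E[N(N+1)]$. So $|V(b')-\widetilde U|\le\nu+4\tau_0/m$. Since $|b-b'|\le1$, the theorem follows. ∎

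## C Proof of Thm. 7

First fix one seed. Let $W(b)$ be the simulator's running total on $Y$, before division by $m$.

**Monotonicity.** Compare the runs on $Y$ with nudges $b$ and $b'$. At a record $x$, their proximal functions differ by $w(b'-b)\ell_t(\cdot,x)$. The noise updates do not increase their distance, and they start at the same point. Summing Lemma A.1(ii) over all updates gives $w(b'-b)(W(b')-W(b))\le0$.

**One more record.** Let $Y'$ contain an additional record $x$, stamped in interval $t$, and let $W'$ be the total on $Y'$. Put $\varphi_b=(h_t+b\ell_t)(\cdot,x)$. Let $\vartheta(b)$ be the state of the run $(Y,b)$ at the moment when $x$ would be processed, and define
$$
\psi(b)=\varphi_b(\vartheta(b))\in[0,2].
$$
At that moment the run $(Y',b')$ moves from $\vartheta(b')$ to $\vartheta^+=\operatorname{prox}_{w\varphi_{b'}}(\vartheta(b'))$. We let the run $(Y,b)$ apply $\operatorname{prox}_0$, which does nothing. Summing Lemma A.1(ii) for these two runs and dividing by $w$ gives
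$$
(b'-b)\big(W'(b')-\ell_t(\vartheta^+,x)-W(b)\big)+\varphi_{b'}(\vartheta^+)-\varphi_{b'}(\vartheta(b))\le0 .
$$
We have $\varphi_{b'}(\vartheta^+)\ge\psi(b')-4w$ by Lemma A.1(i), and $\varphi_{b'}(\vartheta(b))\le\psi(b)+|b'-b|$. Therefore
$$
(b'-b)\big(W'(b')-W(b)\big)\le\psi(b)-\psi(b')+4w+2|b'-b|.\tag{C.1}
$$

**Telescoping over nudges.** The grid spacing is $s=\gamma/(3G)\ge1/(6am)$, and $w\le2/(\gamma am)$. Hence $4w/s+2\le50/\gamma$. Applying (C.1) to adjacent grid points in both orders gives
$$
W'(b_{j+1})-W(b_j)\le\frac{\psi(b_j)-\psi(b_{j+1})}{s}+\frac{50}\gamma,\qquad
W(b_{j+1})-W'(b_j)\le\frac{\psi(b_{j+1})-\psi(b_j)}{s}+\frac{50}\gamma .
$$
Over any interval $A\subseteq\{0,\dots,G-1\}$, the terms in $\psi$ sum to at most $2/s=6G/\gamma$. Averaging over the seeds, we get
$$
\sum_{j\in A}\big(S_k(Y',b_{j+1})-S_k(Y,b_j)\big)\le\frac{56G}{\gamma m},\tag{C.2}
$$
and the same bound with $Y$ and $Y'$ exchanged.

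**Truncation.** Fix $y$ and let
$$
A=\{j<G:\ S_k(Y',b_{j+1})>y\ \text{ and }\ S_k(Y,b_j)<y+a\}.
$$
By monotonicity, $A$ is an interval. Consider the difference
$$
\left[\frac{S_k(Y',b_{j+1})-y}a\right]_0^1-\left[\frac{S_k(Y,b_j)-y}a\right]_0^1 .
$$
For $j\notin A$ it is nonpositive, because the first term is 0 or the second is 1. For $j\in A$ it is at most $(S_k(Y',b_{j+1})-S_k(Y,b_j))/a$. The remaining term for $(Y',b_0)$ is at most 1, and that for $(Y,b_G)$ is nonnegative. By (C.2), passing from $Y$ to $Y'$ increases $c_k(y)$ by at most
$$
\frac1{G+1}+\frac{56}{\gamma am}\le\Delta .
$$
Exchanging $Y$ and $Y'$ bounds the decrease. ∎

## D Proof of Thm. 4

**Privacy.** Fix the seeds, which do not depend on the data. By Thm. 7, $Q$ has sensitivity $\Delta$. By Lemma 2, Step 3 is $\varepsilon_0$-DP in $Y$, where
$$
\varepsilon_0=32\Lambda\Delta=\frac{1824\,\Lambda}{\gamma am}.
$$
For large $C_0$ we have $\varepsilon_0\le1$.

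In the empirical setting, a new record adds $N\sim\mathrm{Poisson}(m/n)$ stamped copies to $Y$. Every output probability is then multiplied by a factor between $\mathbb Ee^{-\varepsilon_0N}$ and $\mathbb Ee^{\varepsilon_0N}$. Hence
$$
\varepsilon_{\rm tune}\le\frac mn(e^{\varepsilon_0}-1)\le\frac{3648\,\Lambda}{\gamma an}.
$$
In the population setting, condition on where each record is sent. A new record then enters only Step 3 or only Step 4, and $\varepsilon_0\le\varepsilon$. The $(\varepsilon,\delta)$ inequality holds in both cases and is preserved by averaging.

**Concentration.** Keep the seeds fixed, and write $c_k(y;Y)$ to show the dependence on $Y$. Counting the level $-a$, there are at most $3K/a$ pairs $(k,y)$.

Realize $Y$ as the first $N\sim\mathrm{Poisson}(m)$ terms of an i.i.d. sequence. Let $Y_m$ be the first $m$ terms, and put $\bar c_k(y)=\mathbb Ec_k(y;Y_m)$. By Thm. 7, $|c_k(y;Y)-c_k(y;Y_m)|\le\Delta|N-m|$, and replacing one term of $Y_m$ changes $c_k$ by at most $2\Delta$. Since $1/(16\Delta)\le m$, the Chernoff and McDiarmid inequalities give
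$$
\Pr\Big(|N-m|>\frac1{16\Delta}\Big)\le2e^{-1/(768m\Delta^2)},\qquad
\Pr\Big(|c_k(y;Y_m)-\bar c_k(y)|>\frac1{16}\Big)\le2e^{-1/(512m\Delta^2)} .
$$
Here $1/(m\Delta^2)\ge C_0\Lambda/57^2$. So for large $C_0$, the set
$$
\mathcal E=\big\{Y:\ |Y|\le2m\ \text{ and }\ |c_k(y;Y)-\bar c_k(y)|\le1/8\ \text{ for all pairs }(k,y)\big\}
$$
has probability at least $1-a^2$.

**Selection.** Let $Y\in\mathcal E$. Then $0\le S_k\le2$, so every $c_k$ equals 1 at $-a$ and 0 at the top level. At the smallest level $y$ with $\min_kc_k(y)\le1/2$, a minimizing $k$ has $Q(k,y)\ge1/2$. By Lemma 2, $Q(\hat k,\hat y)\ge3/8$ except with probability $(3K/a)e^{-2\Lambda}\le a/2$.

Suppose this holds. Then every $Y'\in\mathcal E$ and every $k$ satisfy $c_{\hat k}(\hat y;Y')\le7/8$ and $c_k(\hat y-a;Y')\ge1/8$. By monotonicity in the nudge,
$$
S_{\hat k}(Y',b_G)<\hat y+a,\qquad S_k(Y',b_0)>\hat y-a .
$$
Let $\bar S_k(b)$ be the expectation of $S_k(Y',b)$ over an independent sample $Y'$. We have $0\le S_k\le|Y'|/m$ and $\mathbb E(|Y'|/m)^2\le2$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $2a$ to $\bar S_k$. Since also $\hat y-a\le2$,
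$$
\bar S_{\hat k}(b_G)\le\hat y+3a,\qquad\bar S_k(b_0)\ge\hat y-3a .
$$

As a function of the seeds, $\bar S_k(b)$ is an average of $J$ i.i.d. variables in $[0,1]$ with mean $V_k(b)$. By Hoeffding's inequality, all $2K$ values $\bar S_k(b_0)$ and $\bar S_k(b_G)$ are within $a$ of their means, except with probability $4Ke^{-2\Lambda}\le a/2$. Altogether, with probability at least $1-2a$,
$$
V_{\hat k}(2\gamma/3)\le\min_kV_k(\gamma/3)+8a .
$$

**Extrapolation.** For large $C_0$ we have $m\ge36\tau_0^2$, so the right-hand side of Thm. 5 is at most $2\gamma a+29\nu$. Thus, for every $k$,
$$
U_k(\gamma)\le V_k(2\gamma/3)+6a+87\nu/\gamma,\qquad V_k(\gamma/3)\le U_k(0)+6a+87\nu/\gamma .
$$
Since $0\le U_k\le1$, it follows that $\mathbb EU_{\hat k}(\gamma)\le\min_kU_k(0)+22a+174\nu/\gamma$. Multiplying by $\kappa$ completes the proof. ∎

## E Proof of Thm. 9

An extended candidate has total rate $\tau\le\kappa\tau'\le\kappa/\alpha\le\tau_0$, so it consists of one block. It has $\lambda_t=0$ before the jump and $\lambda_t=\tau/(\kappa\tau')\le1$ in the tail. Its discretization term is at most $\nu$. We check that the jump is compatible with Appendices B and C.

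**Comparison.** Before the jump $F_t=0$. So (B.1) gives, for all $t\le T+1$,
$$
\mathbb E\|D_t\|^2\le E_0:=\sum_{i\le T}\big(56\eta_i^2+32w\eta_i+2\mathbb E\|e_{i+1}\|^2\big).
$$
Hence $\mathbb E\|\theta_t-\vartheta_t\|^2\le2E_0+2\mathbb E\|e_t\|^2\le3E_0$. By Jensen's inequality, the same bound holds just after the jump. Now sum (B.1) over the tail, where $e_t=0$. This proves Thm. 5 with its right-hand side at most tripled.

**Sensitivity.** Runs on the same $Y$ with different nudges coincide until the tail begins. So monotonicity is unchanged, and so is (C.1) when the extra record falls in the tail.

Suppose it falls earlier. It then adds nothing to the total and moves the state by at most $2w$. By Lemma A.1(ii), the two runs stay within $2w$ of each other up to the jump, and hence also just after it. Summing Lemma A.1(ii) over the tail gives $(b'-b)(W'(b')-W(b))\le2w$. This is (C.1) with $\psi=0$. Thus Thm. 7 holds as stated.

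**Conclusion.** Appendix D now gives the privacy bound, the subset size, and expected risk at most $\min_kR_k(0)+O(\alpha+\kappa\nu)$ for the extended candidates. In a tail without nudge, with $\eta'=\tau'/T'\le\nu$,
$$
\mathbb E\|\theta_{t+1}-\bar\theta_k\|^2\le\mathbb E\|\theta_t-\bar\theta_k\|^2-2\eta'\,\mathbb E\big[F(\theta_t)-F(\bar\theta_k)\big]+\eta'^2(1+d\sigma^2).
$$
The tail starts at $\bar\theta_k$, so summation gives
$$
R_k(0)\le\mathbb EF(\bar\theta_k)+\frac{\eta'}2+\frac{\tau'd}{\rho'n^2}\le\mathbb EF(\bar\theta_k)+\frac\nu2+\alpha .
$$
Finally, the nudged tail makes $T'$ Gaussian queries of sensitivity at most $2/n$ and variance $\sigma^2$. It is therefore $\rho'$-zCDP. ∎

## F Proofs for Section 5

**Proof of Prop. 10.** Let $\Theta$ be the probability simplex in $\mathbb R^K$ scaled by $1/\sqrt2$. For $x\in\{0,1\}^K$ put $\ell(\theta,x)=(\sum_ix_i\theta_i^2)^{1/2}$, which is admissible. Candidate $k$ has $T=1$ and $\eta_1\le\nu$, and it outputs its starting point, the $k$-th vertex. Its risk is $\mathbb E_Px_k/\sqrt2$ for every nudge. If the mean of coordinate $k$ is at least $3\alpha$ below all the others, a wrong choice costs more than $2\alpha$. A tuner with regret at most $\alpha$ must then return $k$ with probability at least $1/2$.

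For the first bound, let $P_k$ have independent Bernoulli coordinates, with mean $1/2-3\alpha$ at $k$ and $1/2$ elsewhere. Its KL divergence from the uniform distribution is at most $36\alpha^2$. For $m$ records, or $\mathrm{Poisson}(m)$ records, Fano's inequality gives $36m\alpha^2+\log2\ge\frac12\log K$.

For the second, let $r=\lceil3\alpha n\rceil\le4\alpha n$ and let $X_0$ consist of $n-r$ all-ones records. Form $X_k$ by adding $r$ records that vanish only at coordinate $k$. By group privacy, each $k$ is returned on $X_0$ with probability at least $e^{-r\varepsilon_{\rm tune}}/2$. These probabilities sum to at most one. ∎

**Proof of Prop. 11.** Let $\Theta=[-\frac12,\frac12]$, $x\in\{-1,0,1\}$ and
$$
\ell(\theta,x)=\tfrac12\big(1+\min\{-\theta,\theta/3\}-x\theta\big),
$$
with the derivative of the minimum taken to be zero at $\theta=0$. Candidate 1 is full-batch DP-SGD on $\ell$, started at 0, with rate $\nu$, $T=\lceil1000/\nu\rceil$ steps and uniform $p_t$. Its gradient noise has standard deviation $\sqrt{T/(2\rho)}/n$. Candidate 2 outputs its starting point $1/3$.

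Let $X_\pm$ have $r=\lceil20\sqrt{T/\rho}\rceil$ records equal to $\pm1$ and all others zero. For any nudge, the first step of candidate 1 has sign $\pm$ with probability at least $0.999$. As $n\to\infty$, the later noise and the term in $x$ vanish. The run then reaches the endpoint on the side of its first step within $3/\nu+3$ steps and stays there.

For large $n$, the risk of candidate 1 is therefore within $0.005$ of $1/4$ on $X_+$, and within $0.005$ of $5/12$ on $X_-$. The risk of candidate 2 tends to $1/3$. Regret at most $0.01$ forces the tuner to choose candidate 1 with probability at least $2/3$ on $X_+$ and at most $1/3$ on $X_-$. These datasets are at distance $2r$, so $\varepsilon_{\rm tune}\ge(\log2)/(2r)$, independently of $n$. ∎
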